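# Learning to Select among Many Items: The Error Probability of Nested Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested Elimination (NE), due to Yang and Feng, identifies the most preferred of $K$ items from customer choices. With threshold $M$ and separation parameter $p$, its error probability is known to be at most $(2^{K-1}-1)p^M$. Tuning NE by this bound makes its sample complexity linear in $K$. We show that the right dependence is $\log\log K$. We first replace $2^{K-1}-1$ by an explicit constant that is at most $(K-1)(K+4)/6$. We then bound the error probability by $O(L\log(2N)\,p^M)$, where $L=M\log(1/p)$ and $N=\min\{K,1/(1-p)\}$. A lower bound shows that the factor $\log N$ cannot be removed. Consequently, for $p\ge1/2$ and small error tolerance $\delta$, optimally tuned NE needs $\Theta\big((\log(1/\delta)+\log\log 2N)/(1-p)^2\big)$ samples in the worst case, with universal constants. The upper bounds persist when the order of the suboptimal items drifts over time, and in that model our explicit constant is exactly optimal.

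## 1. Introduction

A firm choosing one product from many prototypes can show subsets to customers and record their choices. Feng et al. (2022) formulated this problem for *$p$-separable* preferences, in which an item is chosen at most $p$ times as often as any better item displayed with it. The firm must find the best of $K$ items with error probability at most $\delta$.

Yang and Feng (2026) proposed a simple policy, Nested Elimination (NE). It displays all surviving items, and drops the least-voted one when its total deficit in votes reaches a threshold $M$. They prove that
$$
\mathbb P(\text{NE errs})\le\beta_Kp^M,\qquad \beta_K=2^{K-1}-1. \tag{1}
$$
They choose $M$ from (1) and show that NE is worst-case optimal as $\delta\downarrow0$, with a residual term that does not depend on $\delta$.

The residual does depend on $K$. The number of samples is proportional to $M$, and (1) makes $M$ proportional to $\log(1/\delta)+K$. At $\delta=0.01$, the term $\log\beta_K$ already exceeds $\log(1/\delta)$ with eight items. The information-theoretic lower bound has no such term. We ask how far (1) can be improved, and whether any dependence on $K$ is real.

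### 1.1. Summary of Contributions

Write $\varepsilon=1-p$, $\ell=\log(1/\delta)$ and $L=M\log(1/p)$. We call $N=\min\{K,1/\varepsilon\}$ the *effective number of items*.

(i) *An explicit constant.* Bound (1) holds with a constant $\gamma_K(p)\le(K-1)(K+4)/6$ in place of $\beta_K$ (Theorem 1). This constant is exactly optimal if the order of the suboptimal items may change over time (Theorem 4).

(ii) *A logarithmic upper bound.* The error probability is $O(L\log(2N)\,p^M)$ (Theorem 2). In particular, for fixed $p$ the threshold need not grow with $K$.

(iii) *A lower bound.* The factor $\log N$ is necessary (Theorem 3). Hence no tuning makes NE minimax optimal up to a constant, uniformly in $K$ and $p$.

For $p\ge1/2$ and small $\delta$, the worst-case sample complexities have the following orders, with universal constants (Corollary 1).

| Policy | Worst-case expected number of samples |
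|---|---|
| NE tuned by (1) | $\Theta\big((\ell+K)/\varepsilon^2\big)$ |
| NE with the smallest valid threshold | $\Theta\big((\ell+\log\log 2N)/\varepsilon^2\big)$ |
| Best policy (NE with restarts attains it) | $\Theta(\ell/\varepsilon^2)$ |

Our bounds match in their dependence on $N$. They leave a lower-order gap in the confidence level, described in Section 5.

**Methodological Innovations.** The constant $\beta_K$ comes from a union bound over the sets of items that might outlast the best one. We avoid it by dominating all rivals, under every preference, by a single system of reflecting Poisson walks. This system has explicit positive eigenfunctions, which give (i). Its exponential moments satisfy a closed differential inequality, which gives (ii). For (iii), we show that the best item can be mistaken for an item of any rank $m$ at a likelihood cost of at most $p^{-M}$. Ranks of different magnitudes give disjoint ways to fail.

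### 1.2. Literature Review

To our knowledge, (1) is the best previous error bound for NE. The optimality results of Feng et al. (2022) and Yang and Feng (2026) fix the instance and let $\delta\downarrow0$. Chen et al. (2018) and Saha and Gopalan (2020) study the dependence on the number of items under the multinomial logit model. Frazier (2014) avoids union bounds in indifference-zone selection by designing a new elimination procedure, whereas we analyze NE unchanged.

Several of our tools come from elsewhere. NE turns out to be a multi-player gambler's ruin game of the kind studied by Rocha and Stern (1999), continued until one player remains. The reflecting walks, and their connection to Hall–Littlewood polynomials (Macdonald 1995), are known in integrable probability; see Borodin (1999) and Van Peski (2022, 2023). The exponential transform in Lemma 3 is in the spirit of Gärtner (1988). The restart schedule follows the halving idea of Even-Dar et al. (2006).

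The iterated logarithm arises as it does in repeated significance tests (Darling and Robbins 1967, Armitage et al. 1969). It differs from the one of Farrell (1964), which is the price of an unknown gap and applies to every policy. Here $p$ is known.

## 2. Problem Setup and Preliminaries

**Preferences.** When a set $S\subseteq[K]$ with $|S|\ge2$ is displayed, item $i\in S$ is chosen with probability $f(i|S)>0$, independently of the past. The class $\mathcal M_p$, for $p\in(0,1)$, consists of those $f$ that admit a ranking such that $f(j|S)\le p\,f(i|S)$ whenever $i,j\in S$ and $i$ is ranked above $j$. We label the items by rank and call items $2,\dots,K$ the *rivals*. Let
$$
\langle m\rangle:=1+p+\dots+p^{m-1}.
$$
The *Ordinal Attraction* (OA) instance chooses the $i$th best displayed item with probability $p^{i-1}/\langle|S|\rangle$.

A policy is $\delta$-PAC if, for every $f\in\mathcal M_p$, it stops almost surely and errs with probability at most $\delta$. Let $\tau$ be its number of displays.

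**Fact 1** (Feng et al. 2022; see Yang and Feng 2026, Section 3). *On the OA instance, every $\delta$-PAC policy satisfies $\mathbb E[\tau]\ge(\ell-\log2.4)/I_*^{\mathrm{OA}}$, where $I_*^{\mathrm{OA}}\le\varepsilon\log(1/p)/(1+p)$.*

**The Algorithm.** NE has an integer threshold $M\ge1$. It maintains an active set $S$, initially $[K]$, and the number of votes $W_j$ received by each item. While $|S|>1$, it computes
$$
D=\sum_{j\in S}\Big(W_j-\min_{i\in S}W_i\Big).
$$
If $D\ge M$, it removes an item with the lowest score, breaking ties uniformly at random. Otherwise it displays $S$ and records a vote. The last item is the output. This is the one-at-a-time form of NE in Yang and Feng (2026).

The *place* of a removed item is the size of $S$ just before its removal. The output has place one.

**Other Notations.** The letters $c,C$ denote positive universal constants, which may change from line to line. Note that $p^M=e^{-L}$ and $\varepsilon M\le L$.

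## 3. The Error Probability of Nested Elimination

### 3.1. Upper Bounds

The proof of (1) bounds the probability that item 1 has place $m$ by $\binom{K-1}{m-1}p^M$. Our first result replaces the binomial coefficient by a number no larger than $m$.

**Theorem 1 (Explicit bound).** *For every $f\in\mathcal M_p$, $M\ge1$ and $2\le m\le K$,*
$$
\mathbb P(\text{item 1 has place }m)\le\frac{\langle m\rangle\langle K-m+1\rangle}{\langle K\rangle}\,p^M .
$$
*Hence NE errs with probability at most $\gamma_K(p)p^M$, where*
$$
\gamma_K(p):=\sum_{m=2}^K\frac{\langle m\rangle\langle K-m+1\rangle}{\langle K\rangle}\le\frac{(K-1)(K+4)}6 .
$$

Thus $\gamma_K(p)$ can replace $\beta_K$ in the tuning of NE, and the residual remains bounded in $\delta$. For $p=0.9$ and $\delta=0.01$, the certified threshold falls from 136 to 80 when $K=15$, and from 696 to 108 when $K=100$.

For large $K$, the following bound is much stronger.

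**Theorem 2 (Logarithmic bound).** *For every $f\in\mathcal M_p$ and every threshold with $L\ge1$,*
$$
\mathbb P(\text{NE errs})\le C\,L\log(2N)\,p^M .
$$

The proofs are in Appendices B and C.

### 3.2. Lower Bound

**Theorem 3 (The logarithm is necessary).** *There is a universal $\delta_0\in(0,1/10)$ with the following property. If NE with threshold $M$ errs with probability at most $\delta\le\delta_0$ on the OA instance, then*
$$
\delta\ \ge\ c\,\sqrt\ell\,\log\!\Big(1+\frac N{\sqrt\ell}\Big)\,p^M\ \ge\ c\log(1+N)\,p^M .
$$

The proof is in Appendix D. In particular, however large a fixed value of $L$ is, NE errs with probability more than $\delta_0$ once $N$ is large enough.

### 3.3. Consequences for Sample Complexity

**Corollary 1.** *Let $p\ge1/2$, $\delta\le\delta_0$ and $\Lambda=\ell+\log\log2N$. Let $M^*$ be the smallest threshold for which NE is $\delta$-PAC. Then*
$$
\Lambda-C\ \le\ M^*\log(1/p)\ \le\ \Lambda+\log\Lambda+C. \tag{2}
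$$
*If $N\ge\ell$, the lower bound improves to $\Lambda+\frac12\log\ell-C$. Moreover, the three orders in the table of Section 1.1 hold.*

Thus $M^*\sim\Lambda/\log(1/p)$ whenever $\delta\to0$ or $N\to\infty$, with no condition on their relative rates. The proof is in Appendix E.

### 3.4. Discussion: Key Technical Insights

The following picture is informal. Suppose that the rivals are re-ranked after every vote, so that the current leaders always have the largest permitted choice probabilities. This can only hurt item 1. It also removes the need to know which rivals survive.

Measure time so that item 1 receives votes at rate one. Lemma 3 then says, roughly, that item 1 has deficit $M$ only when its own vote count is significantly low at level $p^M$. NE therefore acts as a significance test that is repeated continuously.

Each doubling of time gives this test a fresh chance to reject. When $k\le N$ items remain, the elapsed time is of order $L/(\varepsilon k)^2$. There are therefore about $\log N$ doublings. The early ones use few samples, but they are as risky as the late ones.

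## 4. Extension: Drifting Preferences

Call a preference *drifting* if the choice probabilities may depend on the history. We require only that, in each round, they be $p$-separable for some order of the displayed items, and that this order put item 1 first whenever it is displayed.

An example is the *bandwagon* preference. It uses the OA probabilities, with item 1 first and the rivals ordered by their current scores.

**Theorem 4 (Exactness of the constant).** *Theorems 1 and 2 hold for every drifting preference. Under the bandwagon preference, for fixed $K$ and $p$,*
$$
\lim_{M\to\infty}p^{-M}\,\mathbb P(\text{NE errs})=\gamma_K(p).
$$

So $\gamma_K(p)$ is the best possible constant in this model. Any improvement of Theorem 1 must use the fact that the order of the rivals is fixed. The proof is in Appendix F.

## 5. Conclusions and Future Work

The catalog-dependent part of NE's threshold can be reduced from order $K$ to order $\log\log N$, and no further. Two finer questions remain open for fixed rankings.

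First, when $\log\log 2N\le\ell\le N$, the next term in (2) lies between $\frac12\log\Lambda$ and $\log\Lambda$, up to constants. We have not determined its coefficient. Second, the best constant in (1) that is independent of $M$ lies between $K-1$ and $\gamma_K(p)$; see the remark in Appendix D.

We have not optimized the universal constants, so Theorem 1 is the bound to use for numerical tuning.

## Appendix A. Preliminaries

### A.1. NE as a Ruin Game

A vote raises $D$ by at most one, and a removal does not raise it. Hence $D\le M$ always, and $D=M$ at every removal. Define the *wealth* of $j\in S$ by
$$
w_j=W_j-\frac{\sum_{i\in S}W_i-M}{|S|}.
$$
The wealths sum to $M$, and the smallest is $(M-D)/|S|\ge0$. In a display of size $k$, every item pays $1/k$ and the chosen item receives $1$. A removed item has zero wealth, and its removal leaves the other wealths unchanged.

**Lemma 1.** *(a) For $f\in\mathcal M_p$ and an integer $1\le q\le1/\varepsilon$, the expected number of displays of size at least $2q$ is at most $8M/(\varepsilon q)$.*

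*(b) On the OA instance, if $L\ge1$, then $\mathbb E[\tau]\ge M/(8\varepsilon)$.*

*Proof.* For $y=e^{-z}\in(0,1)$, let $\psi_y(u)=\frac{1-y}{1-y^u}-\frac1u$. Since $1-y\le z$,
$$
\psi_y'(u)=\frac1{u^2}-\frac{(1-y)z}{4\sinh^2(uz/2)}\ge0 .
$$
Evaluating at $u=2$ and $u=\infty$ gives $(1-y)/4\le\psi_y(u)\le1-y$ for $u\ge2$.

(a) The total wealth of the $q$ best active items lies in $[0,M]$ and does not fall at removals. In a display of size $k\ge2q$, separability gives these items probability at least $\langle q\rangle/\langle k\rangle$. Their expected gain is therefore at least
$$
\psi_{p^q}(k/q)\ge(1-p^q)/4\ge\varepsilon q/8.
$$
Optional stopping proves (a).

(b) The sum $\sum_jw_j^2$ starts at $M^2/K\le M^2/2$ and ends at $M^2$. Its expected increment in a display of size $k$ is
$$
2\sum_jw_j\big(f(j|S)-1/k\big)+1-1/k\le2M\psi_p(k)+1\le2\varepsilon M+1.
$$
This is at most $4\varepsilon M$, because $\varepsilon M\ge1-p^M>1/2$. Optional stopping proves (b). ∎

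### A.2. A Dominating Process

We run NE in continuous time. Item $j\in S$ receives votes at rate $f(j|S)/\max_if(i|S)$. This does not change the law of the sequence of votes. While item 1 is active,
$$
\text{item 1 has rate 1, and any $d$ rivals have total rate at most }p+\dots+p^d. \tag{3}
$$
Let $\rho\le\infty$ be the time at which item 1 is removed.

Define a process $\lambda(t)=(\lambda_1\ge\dots\ge\lambda_{K-1})$, starting at zero, as follows. Clock $i$ rings at rate $p^i$. When it rings, $\lambda_i$ increases by one and the coordinates are sorted again. Let $Y$ be an independent Poisson process of rate one. For $x\in\mathbb Z$, put
$$
U(x,t)=\sum_i(\lambda_i(t)-x)_+ .
$$

**Lemma 2.** *NE can be coupled with $(\lambda,Y)$ so that, if item 1 has place $m\ge2$, then*
$$
U(Y(\rho),\rho)\ \ge\ \sum_{i=1}^{m-1}\big(\lambda_i(\rho)-Y(\rho)\big)\ \ge\ M .
$$

*Proof.* Let $Y$ generate the votes of item 1. Lay intervals of lengths $p,\dots,p^{K-1}$ end to end, starting at zero. Let points arrive on their union at unit rate per unit length. A point in the $i$th interval rings clock $i$.

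Lay out a second sequence of intervals, also starting at zero. Their lengths are the current rates of the rivals, in decreasing order of score, with length zero for removed rivals. A point in a rival's interval gives that rival a vote. By (3), a vote for the rival with the $d$th highest score also rings a clock $i\le d$.

Let $V(x)=\sum_{j\ne1}(W_j-x)_+$. We claim that $V(x)\le U(x)$ for all $x$ up to time $\rho$. Each side is an integer that rises by at most one per point. So suppose that $V(x)=U(x)$ and that a vote for the $d$th highest rival raises $V(x)$. Just before this vote,
$$
d\le\#\{j\neq1:W_j\ge x\}=V(x-1)-V(x)\le U(x-1)-U(x)=\#\{i:\lambda_i\ge x\}.
$$
Hence the clock that rings also raises $U(x)$, which proves the claim.

Take $x=\lambda_{m-1}$. The scores of any $m-1$ rivals sum to at most
$$
(m-1)x+V(x)\le(m-1)x+U(x)=\lambda_1+\dots+\lambda_{m-1}.
$$
At time $\rho$, the scores of the $m-1$ active rivals sum to $(m-1)Y(\rho)+M$. This gives the second inequality of the lemma. The first is immediate from the definition of $U$. ∎

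## Appendix B. Proof of Theorem 1

**Step 1 (Eigenfunctions).** Let $n=K-1$. Let $x_1>\dots>x_n$ be the numbers $1,p,\dots,p^{K-1}$ with $p^{m-1}$ omitted. For $\lambda\in\mathbb Z^n$, define the Hall–Littlewood sum
$$
R_\lambda=\sum_{\pi}\ \prod_ix_{\pi(i)}^{\lambda_i}\prod_{i<j}\frac{x_{\pi(i)}-p\,x_{\pi(j)}}{x_{\pi(i)}-x_{\pi(j)}},
$$
where $\pi$ ranges over the permutations of $[n]$. With $e_i$ denoting the $i$th unit vector, it has four properties.

(a) $\sum_iR_{\lambda+e_i}=(\sum_ix_i)R_\lambda$. This holds term by term.

(b) If $\lambda_i=\lambda_{i+1}$, then $R_{\lambda+e_{i+1}}=pR_{\lambda+e_i}$. To see this, write $u=x_{\pi(i)}$ and $v=x_{\pi(i+1)}$. Each term of the difference is $(v-pu)(u-pv)/(u-v)$ times an expression symmetric in $u$ and $v$. The terms therefore cancel in pairs.

(c) $R_0=\langle1\rangle\cdots\langle n\rangle$. This identity holds for any distinct $x_i$ (Macdonald 1995, Chapter III, (1.4)).

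(d) Every term of $R_\lambda$ is nonnegative, because distinct powers $u,v$ of $p$ satisfy either $u>v$ or $u\le pv$.

Let $h(\lambda)=R_\lambda\,p^{-\sum_ii\lambda_i}$. By (b), $h(\lambda+e_{i+1})=h(\lambda+e_i)$ whenever $\lambda_i=\lambda_{i+1}$. So sorting after a ring does not change $h$. By (a), the drift of $h(\lambda(t))$ is
$$
\sum_ip^i\big(h(\lambda+e_i)-h(\lambda)\big)=\Big(\sum_ix_i-\sum_ip^i\Big)h(\lambda)=(1-p^{m-1})\,h(\lambda).
$$

**Step 2 (A martingale).** Let $A=\prod_{i<j}(x_i-px_j)/(x_i-x_j)$. The drift of $p^{(m-1)Y(t)}$ is $p^{m-1}-1$ times its value. Hence
$$
Z_m(t)=A^{-1}p^{(m-1)Y(t)}\,h(\lambda(t))
$$
is a positive martingale. Integrability holds because the jump rates and jump ratios are bounded. By (d), we may keep only the identity permutation, which gives
$$
Z_m(t)\ge p^{-\sum_{i<m}(\lambda_i(t)-Y(t))}.
$$
Lemma 2 and the maximal inequality now yield $\mathbb P(\text{item 1 has place }m)\le Z_m(0)\,p^M$.

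Two powers of $p$ whose exponents differ by $d$ contribute the factor $\langle d+1\rangle/\langle d\rangle$ to $A$. For the full list $1,\dots,p^{K-1}$, the product of these factors is $\langle1\rangle\cdots\langle K\rangle$. Omitting $p^{m-1}$ removes factors whose product is $\langle m\rangle\langle K-m+1\rangle$. By (c),
$$
Z_m(0)=R_0/A=\langle m\rangle\langle K-m+1\rangle/\langle K\rangle .
$$

**Step 3 (Size of the constant).** Put $a=m-1$, $b=K-m$ and $p=e^{-2z}$. The identity $\langle a+1\rangle\langle b+1\rangle=\langle K\rangle+p\langle a\rangle\langle b\rangle$ gives
$$
Z_m(0)=1+\frac{\sinh(az)\sinh(bz)}{\sinh(z)\sinh(Kz)}\le1+\frac{ab}K=\frac{m(K-m+1)}K .
$$
The inequality holds because $\log(\sinh u/u)$ is nonnegative and convex and vanishes at zero, so it is superadditive. Summing over $m=2,\dots,K$ gives $(K-1)(K+4)/6$. ∎

## Appendix C. Proof of Theorem 2

Let $G_s$ be the distribution function of a Poisson variable $\zeta_s$ with mean $s$. We use three standard facts:

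- $G_s$ is log-concave on the integers;
- $G_s(s)\ge1/2$ for integer $s$;
- $\mathbb E[e^{u(s-\zeta_s)}]\le e^{u^2s/2}$ for $u\ge0$.

Put $\theta=(K-1)\log(1/p)$, $t_0=\lfloor\theta^{-2}\rfloor$ and $\alpha=p^M$.

**Lemma 3.** *For $t\ge0$ and integers $x\ge0$, we have $\mathbb E\big[p^{-U(x,t)}\big]\le\sqrt e\,/\,G_{t+t_0}(x+t_0)$.*

*Proof.* For $x\in\mathbb Z$, let $F_x=p^{-U(x,t)}$ and $u_x(t)=\mathbb E[F_x]$. Let $d=U(x-1,t)-U(x,t)$, the number of coordinates that are at least $x$. Then $U(x,t)$ rises at rate $p+\dots+p^d$, so the drift of $F_x$ is
$$
F_x(1-p^d)=F_x-F_x^2/F_{x-1}.
$$
By the Cauchy–Schwarz inequality, $u_x'\le u_x-u_x^2/u_{x-1}$. Hence $g_x=1/u_x$ satisfies the linear inequality
$$
g_x'\ge g_{x-1}-g_x .
$$

The function $\tilde g_x(t)=e^{-1/2}G_{t+t_0}(x+t_0)$ satisfies this with equality, and it vanishes for $x<-t_0$. At time zero, $g_x=1\ge\tilde g_x$ for $x\ge0$. For $x=-j<0$, the Chernoff bound gives
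$$
\tilde g_x(0)\le e^{-1/2}e^{-\theta j+\theta^2t_0/2}\le e^{-\theta j}=g_x(0).
$$
Induction on $x$, starting from $x=-t_0-1$, shows that $g_x\ge\tilde g_x$ at all times. ∎

**Proposition 1.** *For $L\ge1$ and $0\le T_1<T_2$,*
$$
\mathbb P(T_1\le\rho\le T_2)\le CL\alpha\Big(1+\log_+\frac{T_2+t_0}{\max\{T_1+t_0,\,L\}}\Big).
$$

*Proof.* Write $Y(t)=\tilde Y(t_0+t)-\tilde Y(t_0)$, where $\tilde Y$ is a unit Poisson process independent of $\lambda$. Let $\xi(s)=G_s(\tilde Y(s))$. This process is at least $e^{-s}$, decreases continuously between jumps, and jumps upward. Also $\mathbb P(\xi(s)\le u)\le u$, so
$$
\mathbb E\big[\min\{\alpha/\xi(s),B\}\big]\le\alpha\big(1+\log(B/\alpha)\big)\qquad\text{for }B\ge\alpha. \tag{4}
$$
Let $s_i=T_i+t_0$ and $\eta=\inf\{s\ge s_1:\xi(s)\le\alpha\}$. Then $\eta\ge L$ and $\mathbb P(\eta=s_1)\le\alpha$. On $\{s_1<\eta<\infty\}$ we have $\xi(\eta)=\alpha$.

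**Step 1 (One doubling of time).** Fix $T$, and condition on the history up to $\eta$ on the event $\{\eta>s_1,\ T/2\le\eta\le T\}$. Put
$$
x=\tilde Y(\eta),\qquad \Delta=T-\eta\le\eta,\qquad r=G_\eta(x)/G_\eta(x+1).
$$
Log-concavity gives $G_\eta(x+j)\le\alpha r^{-j}$ for every integer $j$. Convolving with the law of $\zeta_\Delta$ gives $G_T(x+j)\le\alpha r^{-j}e^{-\Delta(1-r)}$. Therefore
$$
\alpha/\xi(T)\ \ge\ X:=r^{\tilde Y(T)-x}\,e^{\Delta(1-r)}.
$$
Conditionally, $\mathbb E[X]=1$ and $\mathbb E[X^2]=e^{\Delta(1-r)^2}$.

The identity $\mathbb E[s-\zeta_s;\,\zeta_s\le k]=s\,\mathbb P(\zeta_s=k)$ shows that
$$
\eta(1-r)=\mathbb E[\eta-\zeta_\eta\mid\zeta_\eta\le x+1].
$$
The conditioning event has probability at least $e^{-L}$. Jensen's inequality thus gives $u\eta(1-r)\le L+u^2\eta/2$ for all $u\ge0$. Taking $u=1-r$ yields $\eta(1-r)^2\le2L$, so $\mathbb E[X^2]\le e^{2L}$.

Take $B=2e^{2L}$. Since $\min\{X,B\}\ge X-X^2/B$, the conditional expectation of $\min\{\alpha/\xi(T),B\}$ is at least $1/2$. Comparing with (4),
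$$
\mathbb P(\eta>s_1,\ T/2\le\eta\le T)\le(6L+4)\alpha .
$$
Covering $[\max\{s_1,L\},s_2]$ by such intervals shows that $\mathbb P(\eta\le s_2)$ obeys the bound in the proposition.

**Step 2 (From item 1's count to its deficit).** Let $H(t)=p^{-U(Y(t),t)}$. Suppose that $a$ coordinates of $\lambda$ exceed $Y$, and $d\ge a$ coordinates are at least $Y$. The drift of $H$ is then $H\,[(p^a-1)+(1-p^d)]\ge0$, so $H$ is a submartingale. By Lemma 2, it suffices to bound the probability of
$$
E=\{H(t)\ge1/\alpha\text{ for some }t\in[T_1,T_2]\}.
$$

The event $J=\{\tilde Y(t_0)\le t_0\}$ is independent of $E$ and has probability at least $1/2$. Let $J'=J\cap\{\eta>s_1\}$ and $t^*=\min\{\eta,s_2\}-t_0$. Include the path of $\tilde Y$ on $[0,t_0]$ in the initial information. Then $J'$ is known at time $T_1$, and $t^*$ is a bounded stopping time. Doob's inequality gives
$$
\tfrac12\mathbb P(E)\le\mathbb P(\eta\le s_2)+\alpha\,\mathbb E[H(t^*);J'].
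$$

Both $t^*$ and $J'$ depend only on $\tilde Y$. Conditioning on $\tilde Y$ and applying Lemma 3, we obtain
$$
\alpha\,\mathbb E[H(t^*);J']\le\sqrt e\;\mathbb E\big[\alpha/\xi(t^*+t_0);J'\big]\le\sqrt e\,\big(\mathbb P(\eta\le s_2)+(1+L)\alpha\big).
$$
In the last step, the ratio equals one if $\eta\le s_2$. Otherwise it equals $\min\{\alpha/\xi(s_2),1\}$, and (4) applies. Step 1 completes the proof. ∎

*Proof of Theorem 2.* Suppose that item 1 is one of $k\ge2$ active items. Its wealth rises by $1-1/k$ at rate one, and falls by $1/k$ at rate at most $p(k-1)$. Use $e^z-1\le z+z^2$ for $|z|\le1$. The drift of $e^{-\varepsilon w_1/2}$, divided by its value, is then at most
$$
-(1-1/k)\varepsilon^2/4\le-\varepsilon^2/8.
$$
Since $0\le\varepsilon w_1\le L$, optional stopping gives
$$
\mathbb P(T<\rho<\infty)\le e^{L/2-\varepsilon^2T/8}=\alpha\qquad\text{for }T=12L/\varepsilon^2 .
$$

Apply Proposition 1 to $[0,T]$. It remains to bound $T/\max\{t_0,L\}$ by a polynomial in $N$. If $K\ge1/\varepsilon$, this ratio is at most $12N^2$.

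If $K<1/\varepsilon$, then $\theta\le2\varepsilon K$ and $\max\{t_0,L\}\ge\theta^{-2}/2$. The ratio is at most $96LK^2$, which is at most $96N^4$ when $L\le K^2$. When $L>K^2$, Theorem 1 already gives the result. ∎

## Appendix D. Proof of Theorem 3

Let $\mathbb Q_m$ be the continuous-time law of NE under the OA preference that puts item 1 in position $m$ and keeps the other items in their original order. Write $\mathbb P=\mathbb Q_1$. Under each law, the $i$th best active item has rate $p^{i-1}$.

By symmetry, the removal time of the item of rank $j$, under any of these laws, is distributed as $\rho$ under $\mathbb Q_j$. We regard the output as active forever.

**Step 1 (A likelihood inequality).** The total rate on an active set is the same under all the laws. Comparing the rates of the observed votes, on $\{\rho<\infty\}$ we have
$$
\frac{d\mathbb P}{d\mathbb Q_m}\Big|_{\mathcal F_\rho}=p^{\sum_{j=2}^m z_j}.
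$$
Here $z_j$ is the value of $W_j-W_1$ when the first of the two items is removed. If $j$ is removed first, then $z_j\le0$. The other $z_j$ sum to at most $D=M$. Thus
$$
\mathbb P(B)\ge p^M\,\mathbb Q_m(B)\qquad\text{for all }B\in\mathcal F_\rho\text{ with }B\subseteq\{\rho<\infty\}. \tag{5}
$$

Taking $m=2$ gives $\delta\ge(1-\delta)p^M$. This proves the theorem when $N<2000$, and it shows that $L\ge\ell-1$. Assume from now on that $N\ge2000$.

We construct many disjoint events to use in (5). Fix a scale $n=1000^i$ with $i\ge1$ and $2n\le N$, and set
$$
t=\frac{\ell}{8(\varepsilon n)^2},\qquad t'=\frac{L}{8(\varepsilon n)^2},\qquad t''=\frac{32000\,L}{(\varepsilon n)^2}.
$$

**Step 2 (Items of rank at most $2n$ are not removed early).** Let $r_a$ and $r_a'$ be the rates of item $a$ under $\mathbb P$ and $\mathbb Q_j$. On every active set,
$$
\sum_a\frac{(r_a'-r_a)^2}{r_a}\le\varepsilon^2(j-1)^2+\frac{\varepsilon^2(j-1)}p\le\varepsilon^2j^2 .
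$$
The first term accounts for item 1, and the second for items $2,\dots,j$. The second moment of $d\mathbb Q_j/d\mathbb P$ at time $s$ is therefore at most $e^{\varepsilon^2j^2s}$. By the Cauchy–Schwarz inequality,
$$
\mathbb Q_j(B)^2\le\mathbb P(B)\,e^{\varepsilon^2j^2s}\qquad\text{for }B\in\mathcal F_s .
$$
For $j\le2n$, the assumption $\mathbb P(\rho<\infty)\le\delta$ and Proposition 1 now give, respectively,
$$
\mathbb Q_j(\rho\le t)\le\delta^{1/4},\qquad \mathbb Q_j(t<\rho\le t')^2\le CL(1+\log L)\,e^{-L/2}. \tag{6}
$$
The second event is empty if $t'\le t$.

**Step 3 (Many are not removed late).** Apply Lemma 1(a) with $q=n/20$. While at least $2q$ items are active, displays occur at rate at least $\langle2q\rangle\ge q$. The expected length of this period is therefore at most $8M/(\varepsilon q^2)\le t''/10$.

So with probability at least $0.9$, fewer than $n/10$ items are active at time $t''$. Hence the average of $\mathbb Q_m(\rho>t'')$ over $m\in(n,2n]$ is at most $0.2$. Call $m\in(n,2n]$ *good* if $\mathbb Q_m(\rho>t'')\le0.4$. At least $n/2$ values are good.

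**Step 4 (The score reveals the rank).** For good $m$, define
$$
B_m=\Big\{\max\{t,t'\}<\rho\le t'',\quad |W_1(t)-p^{m-1}t|\le6\sqrt t\Big\}.
$$
Under $\mathbb Q_m$, let $\nu$ be the number of items better than item 1 that are removed by time $t$. By (6), $\mathbb E[\nu]\le2n\delta^{1/4}$. Markov's inequality gives
$$
\mathbb Q_m(\varepsilon\nu t>\sqrt t)\le\delta^{1/4}\sqrt\ell .
$$

If $\rho>t$, the rate of item 1 stays in $[p^{m-1},p^{m-1}+\varepsilon\nu]$ throughout $[0,t]$. Its vote count minus its integrated rate is a martingale with variance at most $t$. This exceeds $5\sqrt t$ in absolute value with probability at most $1/25$.

Combine these bounds with (6), Step 3 and $L\ge\ell-1$. For a small enough universal $\delta_0$, we obtain $\mathbb Q_m(B_m)\ge1/2$.

**Step 5 (Disjointness).** Events from different scales are disjoint, because $t''/t'<1000^2$. Within one scale, $m<m'\le1/\varepsilon$ implies $p^{m-1}-p^{m'-1}\ge(m'-m)\varepsilon/e$. Also $\varepsilon\sqrt t=\sqrt{\ell/8}\,/n$. Hence $B_m$ and $B_{m'}$ are disjoint when $m'-m\ge100n/\sqrt\ell$.

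We can select at least $c\min\{n,\sqrt\ell\}$ good values with this spacing. Summing (5) over the selected values at all scales gives
$$
\delta\ge c\,p^M\sum_n\min\{n,\sqrt\ell\}\ge c\,p^M\int_0^N\frac{dx}{1+x/\sqrt\ell}=c\,p^M\sqrt\ell\,\log\!\Big(1+\frac N{\sqrt\ell}\Big).
$$
The second inequality of the theorem holds because $a\log(1+N/a)$ increases in $a$. ∎

**Remark.** Fix $K$ and $p$, and let $M\to\infty$. As long as removals follow the true ranking, the active scores under $\mathbb Q_m$ are Poisson processes with distinct rates. No removal occurs before $M$ votes. By the strong law, item 1 has place $m$ with $\mathbb Q_m$-probability tending to one. So (5) gives $\liminf p^{-M}\mathbb P(\text{NE errs})\ge K-1$.

## Appendix E. Proof of Corollary 1

Theorem 3 gives the lower bound in (2). It also gives the improved bound, since $\log(1+N/\sqrt\ell)\ge\frac12\log N$ when $N\ge\ell$. Theorem 2 gives the upper bound, because rounding $M$ changes $L$ by at most $\log2$.

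By Lemma 1, whenever $L\ge1$, the worst-case value of $\mathbb E[\tau]$ under NE is $\Theta(M/\varepsilon)=\Theta(L/\varepsilon^2)$. This proves the first two rows of the table. The lower bound in the third row is Fact 1.

For the upper bound in that row, run phases $j=\lfloor\log_2N\rfloor,\dots,1,0$. Phase $j$ resets the scores and runs NE on the survivors until $2^j$ items remain. Its threshold is
$$
M_j=\big\lceil C_1(\ell+j)/\log(1/p)\big\rceil .
$$
The effective number of items entering phase $j$ is at most $2^{j+1}$. For a large enough universal $C_1$, Theorem 2 shows that this phase removes item 1 with probability at most $\delta2^{-j-1}$. The policy is therefore $\delta$-PAC.

Lemma 1(a), with $q=\max\{1,2^{j-1}\}$, bounds the expected length of phase $j$ by $16M_j/(\varepsilon2^j)$. These bounds sum to $O(\ell/\varepsilon^2)$. ∎

## Appendix F. Proof of Theorem 4

The proofs of Theorems 1 and 2 use the preference only through (3), which every drifting preference satisfies.

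Now take the bandwagon preference and construct NE as in Lemma 2. While item 1 is active, clock $i$ gives a vote to the $i$th highest active rival, if there is one. Fix $m\ge2$, and let $\tilde{\mathbb Q}$ be the law with density process $Z_m(t)/Z_m(0)$.

Under $\tilde{\mathbb Q}$, the process $Y$ has rate $p^{m-1}$, and clock $i$ has rate $R_{\lambda+e_i}/R_\lambda$. By property (d), this rate is a weighted average of $x_1,\dots,x_{K-1}$, so it lies in $[p^{K-1},1]$.

Let $g=\min_i(\lambda_i-\lambda_{i+1})$, with $g=\infty$ if $K=2$. By summation by parts, each term of $R_\lambda$ other than the identity term is at most a constant, depending on $K$ and $p$, times $p^g$ times the identity term. Hence, as $g\to\infty$,
$$
\frac{R_{\lambda+e_i}}{R_\lambda}\to x_i,\qquad Z_m=(1+o(1))\,p^{-\sum_{i<m}(\lambda_i-Y)}. \tag{7}
$$

Choose $g_0$ so that, while $g\ge g_0$, each gap $\lambda_i-\lambda_{i+1}$ dominates a fixed random walk with positive drift. From any state, a bounded sequence of rings makes every gap exceed $g_0$ by any prescribed amount. So from every state, with probability bounded away from zero, $g$ eventually stays above $g_0$. By Lévy's zero–one law this happens almost surely. It follows that $g\to\infty$, and (7) gives $\lambda_i(t)/t\to x_i$.

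Thus the $K$ coordinates of $(Y,\lambda)$ have the distinct limiting speeds $1,p,\dots,p^{K-1}$, and $Y$ has the $m$th largest. No removal occurs before $M$ votes. With $\tilde{\mathbb Q}$-probability tending to one as $M\to\infty$, the coordinates are therefore strictly ordered by speed from the first removal onward.

On that event, the scores of the active rivals equal the top coordinates of $\lambda$ up to time $\rho$. Items are removed from slowest to fastest, so item 1 has place $m$, and $\sum_{i<m}(\lambda_i(\rho)-Y(\rho))=M$. By (7), $p^MZ_m(\rho)\to1$ in $\tilde{\mathbb Q}$-probability. Consequently,
$$
\mathbb P(\text{item 1 has place }m)=\mathbb E_{\tilde{\mathbb Q}}\Big[\frac{Z_m(0)}{Z_m(\rho)};\ \text{item 1 has place }m\Big]\ge(1-o(1))\,Z_m(0)\,p^M .
$$
Summing over $m$ and comparing with Theorem 1 completes the proof. ∎
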